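# Short Path Counts Encode Random Neural Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Path encodings describe a neural architecture by the sequences of operations that lead from its input to its output. They have exponentially many features, so long paths are usually discarded. For a random architecture with $n$ nodes, about $k$ edges and $r$ operations, White, Neiswanger, Nolen and Savani showed that keeping most paths takes $r^{\Theta(k/n)}$ features. This is superpolynomial once $k\gg n\log n$.

We show that most paths need not be kept if the short ones are counted with multiplicity. With high probability, the counts of paths of length $O(\log n)$ determine the entire untruncated encoding, in polynomial time. Length $2\log_r n+O(1)$, or $O(n^2)$ features, retains all but an $O(n\log n/k)$ fraction of the entropy of the architecture. For complete cells with operations on the edges, the parities of these $O(n^2)$ counts identify almost every cell exactly, and this truncation length is optimal up to an additive constant.

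## 1 Introduction

Many algorithms for neural architecture search (NAS) treat an architecture as a labeled directed acyclic graph (DAG) and convert it into a feature vector. White et al. [1] compared the two main families of such encodings. The adjacency matrix is short and loses nothing, but it depends on how the nodes are numbered. The path encoding does not depend on the numbering, but it is exponentially long and can merge different architectures.

The usual remedy for the length is to keep only paths with at most $x$ operations. The expected share of paths that survive rises from nearly zero to nearly one at $x=\Theta(k/n)$, and [1] reads this transition as the limit of truncation. However, a discarded path may be deducible from the paths that remain. We therefore ask: *how much of an architecture can be recovered from its short paths?*

The answer depends on whether repeated paths are recorded. In a dense random architecture, every short nonempty sequence of operations occurs, so knowing that it occurs says nothing. We show that the *number of times* each one occurs says almost everything. When $k\gg n\log n$, the paths that we keep are an expected share of at most $2^{-k/(2n)}$ of all paths [1], and yet they determine all the others.

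**Our contributions.** We assume at least two operations and prove the following.

- At every edge density bounded away from one, polynomially many path counts determine the full path encoding with high probability (Theorem 1). The earlier guarantees give polynomial length only for $k=O(n\log n)$, and they are approximate.
- For $k\gg n\log n$, just $O(n^2)$ counts carry a $1-o(1)$ fraction of the information in the architecture. The truncation length needed for this is between $(1-o(1))\log_r k$ and $2\log_r n+O(1)$ (Theorem 2).
- For complete cells with operations on the edges, path counts are one-to-one. Almost every such cell can be reconstructed efficiently from $O(n^2)$ parities of short path counts (Theorem 3).

## 2 Related Work

**Path encodings.** The path encoding was introduced with BANANAS [2], which justified truncation for $k=n+O(1)$. White et al. [1] extended the analysis to all $k$. Both papers measure the share of paths retained, and our results are consistent with their theorems. Their random DAG is a labeled version of the Barak–Erdős graph [3]. Counts of label sequences also appear as the features of walk kernels [4].

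**Hankel matrices.** Path counts are the values of a weighted automaton. Recovering such an automaton from its Hankel matrix, up to a change of basis, is classical [5, 6], and Lemma A.4 below is that method.

The closest results to ours concern hidden Markov models. Huang et al. [7] proved that windows of length $O(\log_r n)$ suffice outside a set of parameters of measure zero. Sharan et al. [8] obtained length $2\lceil\log_r n\rceil+1$ for generic parameters. They also treated sparse models with generic weights, and well-conditioned chains of low degree with random outputs. These hypotheses fail for architectures, whose matrices are nilpotent, have entries in $\{0,1\}$, and may have large degrees. Our two new ingredients are a rank bound for this setting and a bound on the information lost to the unknown basis.

**Random subspaces.** We use an elementary estimate of Odlyzko [9], who showed that the span of suitably few random sign vectors rarely contains further sign vectors. Lemma A.5 is a counting version for sparse triangular matrices. Its proof follows the first-moment method used for sparse linear codes [10].

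## 3 Path Count Encodings

Fix $r\ge2$ and $p_0<1$. All constants depend only on these two numbers, and $n$ is large. Logarithms without a subscript are natural, and $[t]=\{1,\dots,t\}$. "With high probability" means with probability tending to one as $n\to\infty$. Node $1$ is the input and node $n$ is the output. We consider two search spaces.

- In the **node model**, each of the nodes $2,\dots,n-1$ receives a uniformly random operation $\ell(v)\in[r]$. Each pair $i<j$ is an edge with probability $p=2k/(n(n-1))$. All choices are independent, and the sample is rejected if it has no path from $1$ to $n$. This is the model $G_{n,k,r}$ of [1], ignoring the labels of the input and output. We assume $k\ge n$ and $p\le p_0$.
- In the **edge model**, every pair $i<j$ is an edge and carries an operation $\ell(i,j)\in[r]$, as in NAS-Bench-201 [11]. We call such an architecture a *cell*. A random cell is uniform among all $r^{\binom n2}$ cells. Every operation, including a zero operation, counts as a letter.

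A path *spells* the word formed by its operations. The **path count encoding** is
$$f(w)=\text{the number of paths from }1\text{ to }n\text{ that spell }w .$$
It is equivalent to the categorical path encoding of [1] if that list has one index per path, with repeats kept. The one-hot path encoding records only whether $f(w)>0$.

We write $f_{\le x}$ for the restriction of $f$ to words with at most $x$ letters. It has fewer than $2r^x$ features, each computable by dynamic programming, and it does not depend on the numbering of the nodes.

Multiplicities are essential for what follows. Suppose that $p\ge n^{-0.4}$ in the node model, and fix a word of length $t$ with $1\le t=O(\log n)$. Split the interior nodes into $t$ consecutive blocks of nearly equal size. In each block, choose a node with the required operation that is joined to the previous choice, starting from the input. Require the last choice to be joined to the output as well. This fails with probability at most $t\exp(-p^2n/(2rt))$. By a union bound, with high probability every nonempty word of length $O(\log n)$ has one-hot feature $1$.

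### 3.1 The scalability of path counts

Our first theorem says that truncation to logarithmic length can be undone. Complete proofs of all three theorems are in Appendix A.

**Theorem 1.** *There are constants $C,\delta>0$ and a polynomial-time algorithm with the following property. In the node model, let $x\ge C\log n$. With high probability, for every word $w$, the algorithm returns $f(w)$ when given $f_{\le x}$ and $w$. If $k\ge n^{2-\delta}$, then $x\ge 2\log_r n+C$ suffices.*

**Proof sketch.** Give each node the vector that counts, for every short word, the paths from the input to that node spelling it. Reveal the nodes in order. Each new vector is a random sum of earlier vectors with one letter appended, so each additional letter allows the span to grow by a factor of about $r$. We show that at length $\log_r n+O(1)$, all linear relations among these vectors involve only the first $O(\log n/p)$ nodes. Paths among those nodes are short. Hence the matrix $(f(uw))_{u,w}$ reaches its full rank on short words, and linear algebra supplies its other entries. ∎

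In particular, the short counts determine the full one-hot encoding. Next we compare them with the architecture $G$ itself. Let $H$ denote Shannon entropy. We regard $G$ as a graph with numbered nodes; forgetting the numbering can only decrease what remains unknown about it.

**Theorem 2.** *There are constants $C,c>0$ such that the following hold in the node model when $k\ge Cn\log n$. In this range, $H(G)=\Theta(k\log(e/p))$.*

1. *If $x\ge2\log_r n+C$, then*
$$H(G\mid f_{\le x})\le C\,\frac{n\log n}{k}\,H(G).$$
*This remains true if the counts are reduced modulo the prime $1031$. If $p\le1/200$, they may be reduced modulo $2$.*
2. *If $p\le1/200$, then even without truncation,*
$$H(G\mid f)\ge c\,\frac{n\log(1/p)}{k}\,H(G).$$
3. *If $x\le\log_r k-3\log_r\log n$, then $H(f_{\le x})=o(H(G))$.*

**Proof sketch.** For each operation, the short counts reveal a subspace that constrains the in-neighborhoods of the nodes carrying it. Once the earlier nodes are known, this confines the next column of the adjacency matrix to a space of dimension about $n/r$. That space contains only $n^{O(\log(e/p))}$ vectors of zeros and ones with a plausible density. So each column is specified by a short index. Part 2 comes from nodes that the input cannot reach, and part 3 follows by counting. ∎

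Parts 1 and 2 match up to a constant factor when $k\le n^{2-\epsilon}$ for a fixed $\epsilon>0$. Parts 1 and 3 place a sharp transition at $x=(2+o(1))\log_r n$ when $k=n^{2-o(1)}$. Counting modulo $2$ keeps the binary format of the one-hot encoding and replaces its OR over paths by an XOR.

In the edge model, the recovery is exact.

**Theorem 3.** *There is a constant $C$ such that the following hold in the edge model.*

1. *Every cell on $n$ nodes is determined by $f \bmod 2$.*
2. *If $x\ge2\log_r n+C$, then with high probability a random cell shares $f_{\le x}\bmod 2$ with no other cell on $n$ nodes, and a polynomial-time algorithm reconstructs it from these bits.*
3. *If $x\le2\log_r n-3$, every reconstruction procedure given $f_{\le x}\bmod 2$ succeeds with probability $o(1)$. The same holds for the integer counts if $x\le2\log_r n-3\log_r\log n$.*

**Proof sketch.** Sum $f$ over the words of a given length that have the letter $a$ in a given position. Since the underlying DAG is known, these sums are an invertible linear transform of the indicator of the edges labeled $a$. The method of Theorem 1 computes all of these sums from the short counts. ∎

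## 4 Conclusion

When multiplicities are recorded, the share of paths that survive truncation does not measure the information that survives. Logarithmic length suffices, even when typical paths have polynomial length.

Two questions about the node model remain open. For sparse architectures, we do not know whether length $(1+o(1))\log_r k$ suffices in Theorem 2. Also, that theorem bounds entropy and gives no algorithm for recovering the graph, so it would be interesting to reconstruct all but $o(n)$ nodes up to isomorphism.

## 5 Broader Impact

This work is theoretical and concerns what an encoding determines in exact arithmetic. Whether a trained performance predictor can use this information is an empirical question that we have not tested.

## A Details from Section 3 (Path Count Encodings)

Unless stated otherwise, we omit the rejection step of the node model, so that all edges and labels are independent. The edge $(1,n)$ alone prevents rejection. Restoring the step therefore multiplies any probability by at most $1/p$.

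In the node model, $A_{ij}$ is the indicator of the edge $(i,j)$, and $V_a$ is the set of interior nodes labeled $a$. In the edge model, we put $p=1$ in all formulas.

We use the following form of Odlyzko's estimate [9].

**Fact A.1.** *Let $z_1,\dots,z_t$ be vectors over a field $F$ whose span has dimension at least $d$ modulo a subspace $L$. Let $\xi_1,\dots,\xi_t\in F$ be independent, each taking any given value with probability at most $\theta$. Then $\sum_i\xi_iz_i$ lies in any given coset of $L$ with probability at most $\theta^d$.*

*Proof.* Choose $d$ of the vectors that are independent modulo $L$, and condition on the other coefficients. At most one value of the $d$ remaining coefficients puts the sum in the coset. ∎

### A.1 The rank bound

Fix a field $F$, and read all counts in $F$. Let $\pi_v(u)$ be the number of paths from $1$ to $v$ that spell $u$. In the node model, we take $v\le n-1$ and include the label of $v$ in the word. The function $\pi_1$ is the indicator of the empty word.

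For a function $\varphi$ on words and a letter $a$, let $\varphi a$ take the value $\varphi(u)$ at $ua$ and vanish on words that do not end in $a$. For $v\ge2$,
$$\pi_v=\Big(\sum_{i<v}A_{iv}\pi_i\Big)\ell(v)\quad\text{(node model)},\qquad \pi_v=\sum_{i<v}\pi_i\,\ell(i,v)\quad\text{(edge model)}.$$

Let $\pi_v^h$ be the restriction of $\pi_v$ to words of length at most $h$. Define
$$U_h(v)=\operatorname{span}\{\pi_i^h:i\le v\},\qquad D_h(v)=\dim U_h(v).$$
Call $v$ **$h$-new** if $D_h(v)>D_h(v-1)$. An $h$-new node is also $(h+1)$-new. For $h\ge1$, the recurrences show that
$$\Gamma_h(v):=1+rD_{h-1}(v)-D_h(v)\ge0 .$$

In the node model we refine this by label. Let $U_{h,a}(v)\subseteq U_{h-1}(v)$ be spanned by the vectors $\sum_iA_{ij}\pi_i^{h-1}$ with $j\in V_a\cap[v]$. Let $D_{h,a}(v)$ be its dimension, and put $\Gamma_{h,a}=D_{h-1}-D_{h,a}$. The functions $\pi_j$ of nodes with different labels have disjoint supports. Hence
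$$D_h=1+\sum_aD_{h,a},\qquad \Gamma_h=\sum_a\Gamma_{h,a}.$$

**Lemma A.2.** *Let $\gamma=\min(1-p_0,r^{-2})$, and condition on the architecture induced on $[v]$. Node $v+1$ fails to be $h$-new with probability at most*

- *$\exp(-\gamma p\,\Gamma_{h,a}(v))$ in the node model, given also that $\ell(v+1)=a$;*
- *$\exp(-\gamma\,\Gamma_h(v))$ in the edge model.*

*Consequently, in both models it is $h$-new with probability at least $c_0\min(1,p\Gamma_h(v))$, for a constant $c_0\in(0,1]$.*

*Proof.* In the node model, failure means that $\sum_{i\le v}A_{i,v+1}\pi_i^{h-1}\in U_{h,a}(v)$. Apply Fact A.1 with $\theta=\max(p,1-p)\le e^{-\gamma p}$.

In the edge model, define $(\Sigma\varphi)(u)=\sum_a\varphi(ua)$. Then $\Sigma\pi_j^h=\sum_{i<j}\pi_i^{h-1}$, so $\Sigma U_h(v)=U_{h-1}(v-1)$. If $v$ is $(h-1)$-new, then $\Sigma\pi_{v+1}^h\notin\Sigma U_h(v)$, and $v+1$ is certainly $h$-new.

Otherwise, $U_h(v)\cap\ker\Sigma$ has dimension $D_h(v)-D_{h-1}(v)$. Fix a letter $a_0$, and let $Z$ be the span of
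$$z_{i,a}=\pi_i^{h-1}a-\pi_i^{h-1}a_0\qquad(i\le v,\ a\ne a_0).$$
We have $\dim Z=(r-1)D_{h-1}(v)$ and $Z\subseteq\ker\Sigma$. The vector $\pi_1^h$ lies in $U_h(v)\cap\ker\Sigma$ but not in $Z$. So modulo $U_h(v)$, the dimension of $Z$ is at least
$$(r-1)D_{h-1}(v)-\big(D_h(v)-D_{h-1}(v)-1\big)=\Gamma_h(v).$$

It follows that for some letter $a$, there is a set $I$ of at least $\Gamma_h(v)/r$ indices whose vectors $z_{i,a}$ are independent modulo $U_h(v)$. Reveal the set
$$I'=\{i\in I:\ell(i,v+1)\in\{a,a_0\}\}$$
and the labels of all other edges into $v+1$. Now $\pi^h_{v+1}$ is a fixed vector plus $\sum_{i\in I'}\xi_iz_{i,a}$, where the $\xi_i$ are independent fair bits. By Fact A.1, the failure probability is at most
$$\mathbb E\,2^{-|I'|}=(1-1/r)^{|I|}\le e^{-\Gamma_h(v)/r^2}.$$

The last assertion follows from these bounds. In the node model, use a label $a$ with $\Gamma_{h,a}\ge\Gamma_h/r$, which node $v+1$ receives with probability $1/r$. ∎

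**Lemma A.3.** *There is an integer constant $C_1$, independent of $F$, with the following property. Put*
$$m=\lceil\log_r n\rceil+C_1,\qquad n_1=\lceil C_1\log n/p\rceil .$$
*In the edge model, and in the node model with $1/n\le p\le p_0$, every node $v>n_1$ is $m$-new with probability at least $1-n^{-8}$.*

*Proof.* We raise the dimension in three stages.

*Stage 1: filling the shortest words.* Let $g_0=\lceil1/p\rceil$, and let $h_0$ be least with $r^{h_0}\ge4g_0$. Write $N_h=1+r+\dots+r^h$. For $1\le h\le h_0$, we have $\Gamma_h\le N_h\le16r/p$. By Lemma A.2, node $v+1$ is $h$-new with conditional probability at least $\rho\,\Gamma_h(v)$, where $\rho=c_0p/(16r)$.

Put $\Delta_h(v)=r^{-h}\,\mathbb E[N_h-D_h(v)]$. Since $\Gamma_h=(N_h-D_h)-r(N_{h-1}-D_{h-1})$,
$$\Delta_h(v+1)\le(1-\rho)\Delta_h(v)+\rho\,\Delta_{h-1}(v).$$
Also $\Delta_0=0$ and $\Delta_h(1)\le2$. Induction on $v$ gives $\Delta_h(v)\le2^h(1-\rho/2)^{v-1}$. Since $h_0=O(\log n)$, Markov's inequality gives some $v_0=O(\log n/p)$ such that $D_{h_0}(v_0)=N_{h_0}$ with probability at least $1-n^{-9}$. If there are fewer than $v_0$ nodes, the lemma is vacuous for large $C_1$.

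*Stage 2: reaching linear dimension.* Define targets $M_{h_0}=r^{h_0}$ and $M_h=rM_{h-1}-g_0$. They satisfy $r^h/2\le M_h\le r^h$.

At each step after $v_0$, consider the least $h>h_0$ with $D_h<M_h$. Then $D_{h-1}\ge M_{h-1}$, so $\Gamma_h\ge g_0$, and the next node increases $D_h$ with conditional probability at least $c_0$. At most $2r^h$ such successes meet all targets up to level $h$. By the Chernoff bound, there is a constant $K\ge1$ such that, except with probability $n^{-9}$,
$$D_h(v)\ge r^h/2\quad\text{whenever } h\ge h_0\text{ and } v\ge v_0+K(r^h+\log n).$$

Let $h_1=\lceil\log_r n\rceil$. For $v\ge2(v_0+K\log n+Kr^{h_0})$, apply this with the largest $h$ such that $Kr^h\le v/2$. We have $h_0\le h\le h_1$, and $D_{h_1}\ge D_h$. Thus, for all $v$,
$$D_{h_1}(v)\ge\frac{v}{4rK}-O(\log n/p).\tag{A.1}$$

*Stage 3: improving the slope.* Let $g=\lceil K'\log n/p\rceil$ for a large constant $K'$. By Lemma A.2 and a union bound, the following holds for all $h\le n$ and all $u$, except with probability $n^{-9}$.

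$(*)$ If node $u+1$ is not $h$-new, then $\Gamma_{h,\ell(u+1)}(u)<g$ in the node model, and $\Gamma_h(u)<g$ in the edge model.

In the node model, Hoeffding's inequality shows that, except with probability $n^{-9}$, every interval $I$ of interior nodes and every label $a$ satisfy
$$0.9|I|/r-g\le|V_a\cap I|\le0.6|I|+g.\tag{A.2}$$

Assume these events. We claim that if $D_{h-1}(v)\ge\alpha v-\beta$ for all $v$, with $\alpha,\beta\ge0$, then
$$D_h(v)\ge\min(r\alpha,0.9)\,v-r(\beta+2g+1)\quad\text{for all }v.\tag{A.3}$$

In the node model, let $u+1$ be the last node of $V_a\cap[v]$ that is not $h$-new, with $u=0$ if there is none. By $(*)$ and (A.2),
$$D_{h,a}(v)\ge(\alpha u-\beta-g)+\big(0.9(v-u-1)/r-g\big)\ge\min(\alpha,0.9/r)\,v-\beta-2g-1 .$$
Summing over $a$ gives (A.3). In the edge model, let $u+1$ be the last node of $[v]$ that is not $h$-new, again with $u=0$ if there is none. Then $D_h(v)\ge r(\alpha u-\beta)-g+(v-u-1)$, which also gives (A.3).

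Start from (A.1) and apply (A.3) a constant number of times. We reach a level $h_2=h_1+O(1)$ with $D_{h_2}(v)\ge0.9v-O(g)$ for all $v$. In the node model, (A.2) gives $D_{h_2+1,a}(v)\le0.6v+g$, so $\Gamma_{h_2+1,a}(v)\ge0.3v-O(g)$. In the edge model, $\Gamma_{h_2+1}(v)\ge0.8v-O(g)$. By $(*)$, every node beyond a constant multiple of $g$ is $(h_2+1)$-new. ∎

The last node involved in a linear relation is not new. So the conclusion of Lemma A.3 implies that
$$\text{for } h\ge m,\ \text{ if }\ \sum_vz_v\pi_v^h=0\ \text{ then } z \text{ is supported on }[n_1].\tag{A.4}$$

Let $\tau_v(w)$ count the paths from $v$ to $n$ that spell $w$, and let $\tau_v^h$ be its restriction to length at most $h$. In the node model, we take $v\ge2$ and include the label of $v$; the function $\tau_n$ is the indicator of the empty word. Both models are invariant under reversing the nodes and edges. Hence (A.4) has a *mirror version*: with the same probability, relations among the $\tau_v^h$ involve only the last $n_1$ nodes.

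### A.2 Proof of Theorem 1

Let $\mathsf M$ be the Hankel matrix, with entries $\mathsf M(u,w)=f(uw)$. Splitting a path after its prefix $u$ gives
$$f(uw)=\sum_{i<j}\pi_i(u)A_{ij}\tau_j(w)\ \ \text{(node model)},\qquad f(uw)=\sum_v\pi_v(u)\tau_v(w)\ \ \text{(edge model)}.\tag{A.5}$$
Call $f$ **$h$-saturated** if the submatrix with $|u|,|w|\le h$ has the same rank as $\mathsf M$. This property persists when $h$ increases. The next lemma is the classical realization procedure [5, 6].

**Lemma A.4.** *If $f$ is $h$-saturated, then from $f_{\le2h+1}$ one can compute in polynomial time a row vector $y$, a column vector $z$ and matrices $Q_a$ such that $f(a_1\cdots a_t)=yQ_{a_1}\cdots Q_{a_t}z$ for all words.*

*Proof.* By Gaussian elimination, find sets $P,S$ of words of length at most $h$ such that $M=\mathsf M[P,S]$ is invertible and as large as possible. Saturation gives
$$\mathsf M=\mathsf M[\cdot,S]\,M^{-1}\,\mathsf M[P,\cdot].$$
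Put $y_u=(f(us))_{s\in S}$, and define
$$Q_a=M^{-1}\big(f(u'as)\big)_{u'\in P,\,s\in S},\qquad z=M^{-1}\big(f(u')\big)_{u'\in P}.$$
The columns of the identity indexed by the words $as$ give $y_{ua}=y_uQ_a$. The column of the empty word gives $f(u)=y_uz$. Take $y=y_u$ with $u$ empty. ∎

*Proof of Theorem 1.* Take $F=\mathbb Q$. By Lemma A.4, it is enough to prove saturation at a level $h$ with $2h+1\le x$.

Suppose that all relations among the $\pi_v^h$ are supported on $[t]$, and that no path from node $1$ within $[t]$ has $h$ or more edges. Then these relations also hold for the untruncated $\pi_v$. By duality, the vectors $(\pi_v(u))_v$ with $|u|\le h$ span the corresponding vectors for all $u$. By (A.5), the rows of $\mathsf M$ with $|u|\le h$ span all its rows. If the mirror conditions also hold, the same is true for columns, and $f$ is $h$-saturated.

The expected number of paths from node $1$ within $[t]$ with exactly $h$ edges is at most
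$$\binom th p^h\le(etp/h)^h\le e^{-h}\qquad\text{if } h\ge e^2tp.\tag{A.6}$$
Take $t=n_1$ and $h=\lceil\max(m,\ e^2n_1p,\ 8\log n)\rceil=O(\log n)$. By Lemma A.3 and (A.6), saturation fails with probability $O(n^{-8})$. With rejection, this becomes $O(n^{-7})$.

Now let $k\ge n^{2-\delta}$, so that $p\ge n^{-\delta}$. Apply Lemma A.3 a second time, to the initial nodes, with $n'=\lceil n^{2\delta}\rceil$ in place of $n$. Since $n_1<n'$, every node beyond $t=\lceil C_1\log n'/p\rceil$ is $m$-new, except with probability $O(n^{-16\delta})$. For small $\delta$ we have $e^2tp\le m$, so we may take $h=m$. With rejection, the failure probability is $O(n^{-15\delta}+n^\delta e^{-m})$, which tends to zero for small $\delta$. Finally, $2m+1=2\log_r n+O(1)$. ∎

### A.3 Proof of Theorem 2

Write $\operatorname{ent}$ for the binary entropy function, and put
$$\eta=\operatorname{ent}\big(\min(2p,1/2)\big)\le2p\log(e/p).$$
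Let $F=\mathbb F_q$, where either $q=1031$, or $q=2$ and $p\le1/200$. In both cases $\eta\le0.1\log q$.

Let $n_2=\lceil C_2\log n/p\rceil$, where $C_2$ is large compared with the constants of Section A.1. Since $k\ge Cn\log n$, we may assume that $n_1\le n_2\le n/2$. Write $F^{[t]}$ for the vectors in $F^{n-1}$ supported on $[t]$, and let $c_j=(A_{ij})_{i<n}$ be column $j$ of the adjacency matrix.

Call a vector in $\{0,1\}^{n-1}$ **light** if, for every $t\ge n_2$, it has at most $2pt$ ones in $[t]$. For such $t$, light vectors have at most $e^{\eta t}$ different restrictions to $[t]$. By the Chernoff bound, all columns are light except with probability $n^{-8}$.

**Lemma A.5.** *With probability $1-O(n^{-8})$, for every label $a$, the space*
$$F^{[n_1]}+\operatorname{span}\{c_j:j\in V_a\}$$
*contains at most $\exp\big(O(\log n\,\log(e/p))\big)$ light vectors.*

*Proof.* Condition on labels that satisfy (A.2) and on the edges within $[n_2]$. This fixes the subspace
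$$L=F^{[n_1]}+\operatorname{span}\{c_j:j\in V_a\cap[n_2]\}\subseteq F^{[n_2]} .$$
For large $C_2$,
$$\dim L\le n_1+|V_a\cap[n_2]|\le0.7\,n_2 .$$
For a coefficient vector $y$ indexed by $V_a\setminus[n_2]$, write $Ay=\sum_jy_jc_j$. Call $y$ *bad* if $Ay+L$ contains a light vector.

The coordinates $(Ay)_i=\sum_{j>i}A_{ij}y_j$ are independent. Every $q$th root of unity $\omega\ne1$ satisfies $|1-p+p\omega|\le e^{-\kappa p}$ for a constant $\kappa>0$. Suppose that at least $s$ elements of the support of $y$ exceed $i$. By Fourier inversion, $(Ay)_i$ takes each value with probability at most
$$\theta_s=\frac1q+\Big(1-\frac1q\Big)e^{-\kappa ps}.$$
Choose a positive integer $T=O(1/p)$ with $\theta_T\le q^{-0.9}$. For $s\le T$, we have $\theta_s\le e^{-\kappa'ps}$ for a constant $\kappa'>0$. Neither $T$ nor $\kappa'$ depends on $C_2$.

Suppose that $t\ge n_2$ and that at least $s$ elements of the support of $y$ exceed $t$. Apply Fact A.1 to the first $t$ coordinates, and sum over the restrictions of light vectors. This gives
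$$P(y\text{ is bad})\le e^{\eta t}\,\theta_s^{\,t-\dim L}.\tag{A.7}$$
Let $s_0=\lceil20\log(e/p)/\kappa'\rceil$. We rule out bad vectors with support size $s\ge s_0$ in two cases.

*Case $s_0\le s\le T$.* Taking $t=n_2$ in (A.7) gives the bound
$$\exp\big(2pn_2\log(e/p)-0.3\kappa'psn_2\big)\le\exp(-0.2\kappa'psn_2).$$
There are at most $(qn)^s$ such vectors, and $pn_2\ge C_2\log n$. For large $C_2$, the total over all $s$ is at most $n^{-9}$.

*Case $s>T$.* Let $t+1$ be the $T$th largest element of the support, so that $t\ge n_2$. For a given $t$, there are at most $(qn)^Tq^{|V_a\cap(n_2,t]|}$ such vectors. By (A.7) with $T$ in place of $s$, and then by (A.2), the expected number that are bad is at most
$$(qn)^T\,e^{\eta t}\,q^{-0.9t+n_1+|V_a\cap[t]|}\le(qn)^T\,q^{n_1+g}\,q^{-0.2t}\le q^{-0.1t}.$$
The last step holds for large $C_2$, because $T\log(qn)$, $n_1$ and $g$ are all $O(\log n/p)$. The sum over $t\ge n_2$ is at most $n^{-9}$.

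Outside these events, every light vector in the space lies in $Ay+L$ for some $y$ with fewer than $s_0$ nonzero entries. It is determined by $y$ and by its own first $n_2$ coordinates. This leaves at most $(qn)^{s_0}e^{\eta n_2}$ possibilities, as required. ∎

*Proof of Theorem 2.* We first dispose of rejection. A new node has $\pi_v\ne0$, so it is reachable from the input. By Lemma A.3, the probability of rejection is therefore at most $n^{-8}+(1-p)^{n/3}=O(n^{-8})$.

Two laws on $N$ points at total variation distance $\epsilon$ have entropies within $\epsilon\log N+\operatorname{ent}(\epsilon)$ of each other. Here $N=e^{O(n^2)}$. So rejection changes the entropy of $G$, and of any function of $G$, by $o(1)$. Without rejection,
$$H(G)=\binom n2\operatorname{ent}(p)+(n-2)\log r=\Theta(k\log(e/p)).$$

*Part 1.* Let $x\ge2m+1$. Let $\mathcal E$ be the event that (A.4), its mirror version and the conclusion of Lemma A.5 hold, and that all columns are light. Then $P(\mathcal E^c)=O(n^{-8})$.

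Let $\Pi$ be the matrix with columns $\pi_1^m,\dots,\pi_{n-1}^m$. Let $W_a$ be the column space over $F$ of the matrix $(f(uaw))_{|u|,|w|\le m}$. It is determined by $f_{\le x}\bmod q$. Splitting each path at the node that carries the displayed letter $a$ gives
$$f(uaw)=\sum_{j\in V_a}(\Pi c_j)(u)\,\tau_j(aw).$$
Hence $W_a\subseteq\operatorname{span}\{\Pi c_j:j\in V_a\}$.

Assume $\mathcal E$, and let $v\in V_a$ with $v\le n-n_1$. By the mirror version of (A.4), $\tau_v^{m+1}$ is not in the span of the other vectors $\tau_j^{m+1}$. So some linear functional is $1$ on it and $0$ on the others. For $j\in V_a$, these vectors are supported on the words $aw$ with $|w|\le m$. Applying the functional to the last display shows that $\Pi c_v\in W_a$.

Call $c$ a *candidate* for $v$ if it is light, is supported on $[v-1]$, and satisfies $\Pi c\in W_a$. The list of candidates has three properties.

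- It contains $c_v$.
- It is determined by $f_{\le x}\bmod q$, the labels, and the columns before $v$, since these determine $W_a$ and $\pi_1,\dots,\pi_{v-1}$.
- It lies in $\ker\Pi+\operatorname{span}\{c_j:j\in V_a\}$. Since $\ker\Pi\subseteq F^{[n_1]}$, Lemma A.5 bounds its size.

Thus, on $\mathcal E$, the architecture is determined by its encoding, its labels, its last $n_1$ columns, and one list index for each other column. Therefore
$$H(G\mid f_{\le x}\bmod q)\le\log2+P(\mathcal E^c)\,O(n^2)+n\log r+n_1n\operatorname{ent}(p)+O\big(n\log n\log(e/p)\big).$$
The right side is $O(n\log n\log(e/p))$. Conditioning on the integer counts can only decrease the entropy. Comparing with $H(G)$ proves part 1.

*Part 2.* Let $t=\lfloor\log(1/p)/(2p)\rfloor\le n/2$. For $2\le v\le t$, the expected number of paths from $1$ to $v$ is $p(1+p)^{v-2}\le\sqrt p$. Let $R$ be the set of nodes in $[t]$ that are unreachable from the input. It is determined by the edges within $[t]$, and $\mathbb E|R|\ge t/2$.

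Reveal everything except the edges from $R$ to $(t,n]$. This determines $f$, and the hidden edges remain independent with probability $p$. Hence
$$H(G\mid f)\ge\mathbb E|R|\,(n-t)\operatorname{ent}(p)=\Omega\big(n\log^2(1/p)\big),$$
which proves part 2.

*Part 3.* There are fewer than $2r^x$ features, and each is an integer between $0$ and $n^x$. So
$$H(f_{\le x})\le2r^x\log(n^x+1)=O(k/\log n)=o(H(G)).\qquad∎$$

### A.4 Proof of Theorem 3

*Part 1.* Work over $\mathbb F_2$. Let $B_a$ be the adjacency matrix of the edges labeled $a$, and let $\mathbf e_i$ be the standard basis vectors. The matrix $B=\sum_aB_a$ is the same for every cell, and
$$\mathbf e_1^{\top}B^sB_aB^t\,\mathbf e_n=\sum_{|u|=s,\ |w|=t}f(uaw).\tag{A.8}$$

For $0\le s<n$, the row $\mathbf e_1^\top B^s$ vanishes on $[s]$ and equals $1$ at node $s+1$. These rows therefore form an invertible matrix $X$. By symmetry, the columns $B^t\mathbf e_n$ with $0\le t<n$ form an invertible matrix $Y$. Equation (A.8) gives every entry of $XB_aY$, and hence determines $B_a$.

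*Part 2.* We claim that with high probability every node is $m$-new. Lemma A.3 covers the nodes beyond $n_1=\Theta(\log n)$. Applying it again to the cell induced on $[n_1]$ covers all but the first $O(\log\log n)$ nodes, with probability at least $1-n_1^{-8}$. Finally, node $v$ is always $(v-1)$-new: exactly one path from $1$ to $v$ has $v-1$ edges, and no path to an earlier node is that long. This covers the remaining nodes and proves the claim.

By the claim and its mirror version, the $n$ vectors $\pi_v^m$ are independent, and so are the $n$ vectors $\tau_v^m$. By (A.5), the Hankel submatrix on words of length at most $m$ has rank $n$. Also by (A.5), the full Hankel matrix of any cell on $n$ nodes has rank at most $n$.

So the random cell is $m$-saturated, as is every cell on $n$ nodes with the same $f_{\le2m+1}\bmod 2$. By Lemma A.4, all these cells have the same $f\bmod2$. By part 1, they are equal.

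For the algorithm, compute $y$, $z$ and the $Q_a$ from Lemma A.4, and put $Q=\sum_aQ_a$. The right side of (A.8) equals $yQ^sQ_aQ^tz$. This gives $XB_aY$, and then $B_a$, in polynomial time.

*Part 3.* A procedure whose input takes at most $N$ values identifies a uniformly random cell with probability at most $N/r^{\binom n2}$. For parities with $x\le2\log_r n-3$, we have $N\le2^{2r^x}\le2^{n^2/4}$. For integer counts with $x\le2\log_r n-3\log_r\log n$, we have
$$N\le(n^x+1)^{2r^x}=\exp\big(O(n^2/\log n)\big).$$
In both cases, the success probability tends to zero. ∎
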